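\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of Instance Optimality\\ in Stochastic Optimization with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an efficient algorithm can attain, at a finite sample size, the local minimax squared error of a strongly convex stochastic program with convex constraints. If one-way functions exist, the answer is no. The hard problems consist of projecting the mean of a $d$-dimensional Gaussian onto a convex set that has a polynomial-time projection. For every $\epsilon>0$ and polynomially bounded $N$, there are such problems with identity covariance on which a polynomial-time algorithm needs $d^{1/2-\epsilon}N$ samples to match the local minimax risk of $N$ samples. With unlimited computation, $2N$ samples suffice up to an exponentially small error. Given only $N$ samples, a polynomial-time algorithm loses a factor $d^{1/2-\epsilon}$ in risk, and a factor $d^{1-\epsilon}$ for a suitable diagonal covariance. If learning parity with noise is hard, the constraint set can be an explicit polytope. These bounds belong to a trade-off between samples and risk that we determine up to a factor $d^\epsilon$. The matching upper bound is attained by Khamaru's perturbed-problem benchmark, for Gaussian or bounded gradient noise, after a burn-in and up to an exponentially small term.
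\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^d$ be a known closed convex set. We want to locate the solution $x^\star_{\PP_0}$ of
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x),\qquad f(x):=\E_{z\sim\PP_0}f(x,z),
\end{equation}
from $N$ iid samples of $\PP_0$, where $f$ is strongly convex. An algorithm is \emph{instance-optimal} if, on every problem, its error is comparable to the best error that can be guaranteed on a small neighborhood of that problem. A central aim of the instance-dependent theory is to find algorithms that have this property at finite sample sizes and are computationally efficient. We show that, under standard hardness assumptions, general convex constraints make these two requirements incompatible.

\subsection{Asymptotic optimality}

There is no conflict when a regular problem is fixed and $N\to\infty$. The limit law of the constrained M-estimator goes back to Dupa\v{c}ov\'a and Wets~\cite{DW} and Shapiro~\cite{Shapiro}. Duchi and Ruan~\cite{DR} proved a matching local minimax lower bound of H\'ajek--Le Cam type. Davis, Drusvyatskiy and Jiang~\cite{DDJ} showed that averaged projected stochastic gradient descent attains it.

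\subsection{Non-asymptotic bounds}

Zhu et al.~\cite{ZCDL} introduced a local complexity based on the hardest single alternative, and attained it up to logarithms in one dimension. For smooth unconstrained problems, Jiang and Pananjady~\cite{JP} prove finite-sample local minimax bounds and nearly attain them with an efficient variance-reduced method. Yang and Yuan~\cite{YY} study local minimax regret for linear objectives.

For problem~\eqref{eq:problem}, Khamaru~\cite{Khamaru} proposed a benchmark that measures how far a random linear perturbation moves the solution. He showed that a variance-reduced proximal gradient (VRPG) algorithm attains it up to a logarithmic loss in the sample size. The benchmark has the correct asymptotic limit. He left open whether a \emph{non-asymptotic} local minimax bound can be attained under constraints, and this is the question we address.

\subsection{Computational barriers in estimation}

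When a Gaussian mean is promised to lie in a convex set, least squares can miss the minimax rate~\cite{Chatterjee}. Neykov~\cite[Appendix G]{Neykov} gives a computational lower bound for that model under a low-degree conjecture. Problem~\eqref{eq:problem} carries no such promise, because $\X$ restricts the decision and says nothing about the data. To exhibit a gap, we therefore need an estimator that succeeds for \emph{all} distributions near $\PP_0$. We also want the solution to be easy to compute when $\PP_0$ is known. The use of cryptography to separate sample complexities originates in learning theory~\cite{DGR,Servedio}.

\subsection{Contribution and organization}

Suppose that an algorithm receives $kN$ samples and is compared with the local minimax risk of $N$ samples. Let $\Sigma$ be the covariance of the gradient at the solution, and define
\begin{equation}\label{eq:Gamma}
\Gamma(k,\Sigma):=1+\min\left\{\frac{d}{k^2},\ \sqrt{\frac{\tr\,\Sigma}{k\,\lambda_{\min}(\Sigma)}}\right\}.
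\end{equation}
Our main result, Theorem~\ref{thm:lower}, assumes that one-way functions exist. For a family of diagonal covariances that includes the identity, it gives Gaussian problems on which every polynomial-time algorithm loses a factor $d^{-\epsilon}\Gamma(k,\Sigma)$. Theorem~\ref{thm:upper} shows that this is sharp. For Gaussian or bounded noise, after a burn-in and up to an exponentially small term, the benchmark of~\cite{Khamaru} loses at most $100\,\Gamma(k,\Sigma)$. Two propositions show that the loss disappears in the Gaussian model with unlimited computation, and that the conclusion of Theorem~\ref{thm:lower} in turn implies the existence of one-way functions.

Sections~\ref{sec:risk} and~\ref{sec:setup} contain the definitions and assumptions. Section~\ref{sec:main} states the results, and Sections~\ref{sec:prooflower} and~\ref{sec:proofupper} prove the two theorems. Norms are Euclidean or spectral unless marked otherwise, and $C$ denotes universal constants.

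\section{The local minimax risk and a perturbed problem}\label{sec:risk}

As in~\cite{Khamaru}, we allow a penalty $\mathrm R$, which is the indicator function of $\X$ in problem~\eqref{eq:problem}. For a distribution $\PP$, write $f_\PP(x)=\E_{z\sim \PP}f(x,z)$ and $x^\star_\PP=\arg\min\{f_\PP+\mathrm R\}$. We abbreviate $x^\star=x^\star_{\PP_0}$. The local minimax risk at radius $r$ is
\begin{equation}\label{eq:M}
\M_N(\PP_0;r):=\inf_{\hat x}\ \sup_{\PP:\ \KL(\PP\|\PP_0)\le r/N}\ \E_{\PP^N}\|\hat x-x^\star_\PP\|^2 .
\end{equation}
The supremum is restricted to those $\PP$ for which $f_\PP$ is strongly convex. This is the finite-sample version of the risk studied in~\cite{DR}. It increases with $r$, and the natural order of $r$ is $d$. Indeed, for the unconstrained mean of $\Nor(\theta,I)$, the constant estimator $\theta$ has risk at most $2r/N$ on the neighborhood, while the H\'ajek--Le Cam bound is $d/N$.

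The benchmark of~\cite{Khamaru} is $\delta^2(N):=N\,\E\|x_N^\star-x^\star\|^2$, where
\begin{equation}\label{eq:perturbed}
x_N^\star:=\arg\min_x\Big\{f(x)+\mathrm R(x)+\Big\langle x,\ \frac1N\sum_{i=1}^N\nabla f(x^\star,z_i)-\nabla f(x^\star)\Big\rangle\Big\}.
\end{equation}
For losses with Lipschitz gradients and after a burn-in, \cite[Theorem 1]{Khamaru} bounds the mean squared error of VRPG by $7\delta^2(N')/N'$, with $N'=N/\log N$, plus an initialization term of order $N^{-2}$. Our question is the following.

\begin{center}
\fbox{\parbox{0.88\textwidth}{How close to $\M_N$ can a polynomial-time algorithm come on every instance? Can it guarantee a substantially better ratio than the benchmark $\delta^2(N)/N$ does?}}
\end{center}

\section{Problem setup}\label{sec:setup}

\subsection*{Assumptions}
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item The function $f$ is differentiable and $\mu$-strongly convex, and $\mathrm R$ is proper, closed and convex.
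\item For every $z$, the map $x\mapsto\nabla f(x,z)-\nabla f(x)$ is $L$-Lipschitz. We allow $L=0$.
\item The matrix $\Sigma=\mathrm{Cov}(\nabla f(x^\star,z))$ is positive definite. The standardized noise
\[
\psi(z):=\Sigma^{-1/2}\big(\nabla f(x^\star)-\nabla f(x^\star,z)\big)
\]
either is Gaussian or satisfies $\|\psi(z)\|\le B$ almost surely.
\end{enumerate}

\subsection*{Gaussian projection problems}
Our hard instances have the form
\begin{equation}\label{eq:proj}
f(x,z)=\tfrac12\|x\|^2-\ip zx,\qquad x\in\X,\qquad \PP_0=\PP_\theta:=\Nor(\theta,\Sigma),
\end{equation}
with $\Sigma$ known. They satisfy A1--A3 with $\mu=1$ and $L=0$. The solution is the Euclidean projection $x^\star_\PP=\Pi_\X(\E_\PP z)$. The point $x_N^\star$ equals the M-estimator $\Pi_\X(\bar z)$, where $\bar z$ is the sample mean, so one projection attains the benchmark exactly.

\subsection*{Model of computation}
Algorithms may be randomized, and they read samples to polynomially many bits. Two sequences of distributions indexed by $n$ are \emph{indistinguishable} if the acceptance probabilities of every polynomial-time test on them differ by a negligible amount, that is, by $n^{-\omega(1)}$. We use either of two standard hypotheses.
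\begin{enumerate}[label=\textbf{H\arabic*.}]
\item \emph{One-way functions exist.} By~\cite{HILL}, there is then a polynomial-time map $\mathsf G:\{\pm1\}^n\to\{\pm1\}^{n^2}$ whose value at a uniform input is indistinguishable from uniform.
\item \emph{Learning parity with noise is hard}~\cite{BFKL}. For some constant $\tau\in(0,1/2)$ and every polynomial $m=m(n)$, the pair $(A,A\omega+e)$ is indistinguishable from uniform. Here $A\in\mathbb F_2^{m\times n}$ and $\omega\in\mathbb F_2^n$ are uniform, and $e$ has iid Bernoulli$(\tau)$ entries.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{A lower bound for polynomial-time algorithms}

Let $N$, $k$ and $\nu$ be positive integer-valued functions of $d$ that are bounded by a polynomial in $d$ and computable in time polynomial in $d$. Assume that $k\le\sqrt d$, and let $\Sigma=\mathrm{diag}(\nu^{-2},1,\dots,1)$.

\begin{theorem}\label{thm:lower}
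Assume H1 or H2, and fix $\epsilon\in(0,1)$. There are a polynomial $d=d(n)$, vectors $\theta^\circ\in\R^d$, numbers $v\ge d^{-O(1)}$, and a polynomial-time sampler of instances $(\X,\theta)$ of problem~\eqref{eq:proj}, such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item Every sampled instance satisfies $\KL(\PP_\theta\|\PP_{\theta^\circ})\le d/N$.
\item Every sampled instance satisfies $\M_N(\PP_\theta;r)\le v$ and $\M_N(\PP_{\theta^\circ};r)\le v$ for all $r\le N$.
\item Let $\hat x$ be the output of a polynomial-time algorithm that is given $\X$, $\Sigma$, $\theta^\circ$ and $kN$ samples from $\PP_\theta$. For $n$ larger than a threshold depending on the algorithm,
\[
\E\|\hat x-\Pi_\X(\theta)\|^2\ \ge\ d^{-\epsilon}\,\Gamma(k,\Sigma)\,v,
\]
where the expectation includes the draw of the instance.
\end{enumerate}
Under H1, $\X$ is a nonrandom compact convex set, and $\Pi_\X$ can be computed to accuracy $2^{-p}$ in time polynomial in $d$, $p$ and the input length. Under H2, $\X$ is a polytope given by polynomially many linear inequalities with $O(\log d)$-bit coefficients.
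\end{theorem}

\noindent Section~\ref{sec:prooflower} contains the proof. We first describe some consequences.

\paragraph{The loss in risk and in samples:}
Take $k=1$. The error exceeds the local minimax risk by a factor $d^{1/2-\epsilon}$ when $\Sigma=I$, and by a factor $d^{1-\epsilon}$ when $\nu=\lceil\sqrt d\rceil$. Next take $\Sigma=I$, $\epsilon\le1/8$ and $k=\lfloor d^{1/2-\epsilon}\rfloor$. A factor $d^{\epsilon}$ is still lost. In particular, instance optimality is ruled out even up to logarithmic factors in both the risk and the sample size. Since $N$ can be any polynomial, no polynomial burn-in helps. The set $\X$ depends on $N$, so there is no contradiction with asymptotic optimality.

\paragraph{The choice of neighborhood:}
Part (b) covers all distributions, Gaussian or not, within divergence $1$ of $\PP_\theta$. The conclusion therefore applies to every local benchmark that uses a subset of this ball. An example is the hardest single alternative in a shrinking neighborhood, which is the notion raised in~\cite{Khamaru}.

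\paragraph{Methods that use only projections:}
No hypothesis is needed for algorithms that access $\X$ only through polynomially many calls to a finite-precision projection routine, as VRPG does. For a suitable random set $\X$, parts (a)--(c) hold for these algorithms regardless of their running time. See the end of Section~\ref{sec:owf}.

\paragraph{The role of computation:}
The next two statements are proved in Appendix~\ref{sec:app}. The first shows that adapting to the instance costs at most a factor two in samples. The second shows that H1 is the weakest hypothesis under which Theorem~\ref{thm:lower} can hold.

\begin{proposition}\label{prop:unlimited}
In problem~\eqref{eq:proj}, for every $\X$, $\Sigma\succ0$ and $N$, there is an estimator based on $2N$ samples whose mean squared error at every $\theta\in\R^d$ is at most $\M_N(\PP_\theta;100d)+e^{-d}\|\Sigma\|/N$.
\end{proposition}

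\begin{proposition}\label{prop:converse}
Let $k=\nu=1$, $N=d$ and $\epsilon=1/4$. Suppose that some sampler satisfies the conclusion of Theorem~\ref{thm:lower}, with projections onto its sets computable in polynomial time. Then one-way functions exist.
\end{proposition}

\subsection{A matching instance-dependent guarantee}

\begin{theorem}\label{thm:upper}
Assume A1--A3 and $N\ge(220\,dL/\mu)^2$. In the case of bounded noise, assume also that $N\ge400\,dB^2$. Then, for every integer $k\ge1$,
\[
\frac{\delta^2(kN)}{kN}\ \le\ 100\,\Gamma(k,\Sigma)\left\{\M_N(\PP_0;100d)+\frac{e^{-d}\|\Sigma\|}{\mu^2N}\right\}.
\]
\end{theorem}

\noindent Section~\ref{sec:proofupper} contains the proof, which uses no constraint qualification.

For problem~\eqref{eq:proj} there is no condition on $N$, and the left side is the risk of the M-estimator. When $N\ge100d$, the expression in braces is at most $2v$ on the instances of Theorem~\ref{thm:lower}. Thus, under H1 and for the covariances of that theorem, no polynomial-time algorithm improves the worst-case ratio of the benchmark by a power of $d$.

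\section{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We construct a function $H(t)$ that is easy to compute from $t$. From a noisy copy of $t$ it can be estimated accurately by exhaustive search, but not in polynomial time. We then make $H$ the first coordinate of a projection. The argument has four parts:
\begin{enumerate}[label=(\roman*),nosep]
\item embedding $H$ in a constraint set;
\item bounding the local minimax risk;
\item ruling out efficient algorithms;
\item constructing $H$ under each hypothesis.
\end{enumerate}
Fix an integer $a\ge100/\epsilon$, let $n$ be large, and set
\[
m=2n^a,\qquad d=mn^3,\qquad \eta=n^{-6}.
\]
The following lemma collects what we need from part (iv).

\begin{lemma}\label{lem:hard}
Under H1 or H2, one can sample in polynomial time a description of a compact convex set $\K\subset\R^d$ and vectors $c^0,c^1\in\{\pm1\}^m$ with the following properties. The functions $H,\widetilde H,\Phi:\R^m\to\R$ below are determined by the description of $\K$.
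\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $H(t)=\frac1m\max\{0,\max_{q\in\mathcal Q}q(t)\}$, where $|\mathcal Q|\le e^{n^2}$. Each $q\in\mathcal Q$ has the form $q(t)=b-\sum_i\alpha_i(t_i-y_i)^2$, with $b\le m$, $\alpha\in[0,1]^m$ and $y\in\R^m$ depending on $q$.
\item The points $(s,x,u,w)\in\R\times\R^m\times\R\times\R^{d-m-2}$ of $\K$ satisfy $s\in[0,1]$, $\|x\|\le8/\sqrt m$ and $\|(u,w)\|\le d$. For all $s\in[0,1]$ and $t\in\R^m$,
\[
\max\{\ip xt+u:\ (s,x,u,w)\in\K\}=\Phi(t)+s\widetilde H(t),\qquad |\widetilde H(t)-H(t)|\le 1/m.
\]
\item $H(c^1)\ge\eta$ always, and $H(c^0)\le1/m$ with probability $1-o(1)$.
\item For some constant $\tau\in(0,1/2)$, the pairs $(\K,\tilde c^{\,0})$ and $(\K,\tilde c^{\,1})$ are indistinguishable. Here $\tilde c$ is obtained by flipping each sign of $c$ independently with probability $\tau$.
\end{enumerate}
\end{lemma}

\subsection{Embedding the function in a constraint set}

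Let $S=n\lceil\sqrt{kN}\rceil$ and $\sigma=S/\sqrt N$, so that $n^2k\le\sigma^2\le4n^2k$. Let $\rho$ be the integer power of two that satisfies
\[
\frac{1}{N\nu}\sqrt{\frac dk}\le\rho^2<\frac{4}{N\nu}\sqrt{\frac dk},\qquad\text{and put}\qquad\Delta=\frac{\rho^4S^2}{m}.
\]
Let $\beta$ be the largest integer power of two with $\beta d\le\min\{\sqrt\Delta,\Delta/2\}$. These numbers and their reciprocals are polynomially bounded. Define
\[
\X=\{(\rho s,\ \rho^2Sx,\ \beta u,\ \beta w):(s,x,u,w)\in\K\},\qquad \theta^\circ=(0,0,\rho^2/\beta,0).
\]
The sampler draws an independent fair bit $J$ and outputs $\X$ together with $\theta=\theta^\circ+(0,c^J/S,0,0)$. Then $\KL(\PP_\theta\|\PP_{\theta^\circ})=m/(2S^2)\le d/N$, which proves part (a).

Write $e_0$ for the first coordinate vector and $[\,\cdot\,]$ for truncation to the interval $[0,\rho]$.

\begin{lemma}\label{lem:embed}
If $\vartheta=\theta^\circ+(\vartheta_0,t/S,\zeta)$ with $\vartheta_0\in\R$, $t\in\R^m$ and $\|\zeta\|\le2$, then
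\[
\big\|\Pi_\X(\vartheta)-[\vartheta_0+\rho\widetilde H(t)]\,e_0\big\|^2\le201\,\Delta .
\]
\end{lemma}

\begin{proof}
Write a point of $\X$ as $X=(X_0,X')$, with $X_0=\rho s$. By (P2), $\|X'\|^2\le64\Delta+\beta^2d^2\le65\Delta$. The projection maximizes
\[
\ip\vartheta X-\tfrac12\|X\|^2=\Big\{\vartheta_0X_0-\tfrac12X_0^2+\rho^2(\ip xt+u)\Big\}+\Big\{\beta\ip{\zeta}{(u,w)}-\tfrac12\|X'\|^2\Big\}.
\]
The second bracket has absolute value at most $34\Delta$. Hence the projection maximizes the first bracket to within $68\Delta$. For fixed $X_0$, the maximum of the first bracket is
\[
\vartheta_0X_0-\tfrac12X_0^2+\rho X_0\widetilde H(t)+\rho^2\Phi(t).
\]
This function is $1$-strongly concave on $[0,\rho]$, with maximizer $[\vartheta_0+\rho\widetilde H(t)]$. The first coordinate of the projection is therefore within squared distance $136\Delta$ of this maximizer. Adding the bound on $\|X'\|^2$ gives the claim.
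\end{proof}

\subsection{Bounding the local minimax risk}

Each quadratic in (P1) has an unbiased estimator, and we maximize over these:
\[
\widehat H(Y):=\frac1m\max\Big\{0,\ \max_{q\in\mathcal Q}\hat q(Y)\Big\},\qquad \hat q(Y):=q(Y)+\sigma^2\sum_i\alpha_i .
\]
The gain is the classical one from estimating quadratic functionals~\cite{LM}. The correction removes a bias of order $\sigma^2m$ and leaves fluctuations of order $\sigma^2\sqrt m$.

\begin{lemma}\label{lem:est}
The function $\widehat H$ is $(3\sigma/\sqrt m)$-Lipschitz. For $\xi\sim\Nor(0,I_m)$ and every $t\in\R^m$,
\[
\E\big(\widehat H(t+\sigma\xi)-H(t)\big)^2\le C\sigma^4n^2/m .
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{sec:est}. Let $\bar z_0$ be the first coordinate of the mean of $N$ samples, and let $\bar z_1$ be its next $m$ coordinates. Our estimator is
\[
\hat x=[\bar z_0+\rho\widehat H(S\bar z_1)]\,e_0.
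\]

Let $\theta'\in\{\theta,\theta^\circ\}$ and $\KL(\PP\|\PP_{\theta'})\le1$. Talagrand's inequality~\cite{Talagrand} bounds the squared $2$-Wasserstein distance to $\Nor(0,I)$ by twice the divergence. Thus for $z\sim\PP$ we can write $\Sigma^{-1/2}(z-\theta')=\xi+W$, with $\xi\sim\Nor(0,I_d)$ and $\E\|W\|^2\le2$. In particular, $\vartheta=\E_\PP z$ has the form required in Lemma~\ref{lem:embed}. Centering and summing $N$ independent copies gives
\[
\sqrt N\,\Sigma^{-1/2}(\bar z-\vartheta)=\xi'+W',\qquad \xi'\sim\Nor(0,I_d),\quad \E\|W'\|^2\le2 .
\]
Hence $\E(\bar z_0-\vartheta_0)^2\le6/(N\nu^2)$ and $S\bar z_1=t+\sigma\xi'_1+\sigma W'_1$. The Lipschitz bound in Lemma~\ref{lem:est} controls the effect of $W_1'$. Lemmas~\ref{lem:embed} and~\ref{lem:est} now give
\begin{equation}\label{eq:refrisk}
\E_{\PP^N}\|\hat x-\Pi_\X(\vartheta)\|^2\le C\Big(\frac1{N\nu^2}+\frac{\rho^2\sigma^4n^2}{m}+\Delta\Big).
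\end{equation}
Our choice of parameters yields
\begin{equation}\label{eq:params}
\frac1{N\nu^2}\le\frac{\rho^2}{\nu}\sqrt{\frac kd},\qquad
\frac{\sigma^4n^2}{m}\le16n^9\,\frac{k^2}{d},\qquad
\Delta\le16n^5\,\frac{\rho^2}{\nu}\sqrt{\frac kd}.
\end{equation}
Since $k\le\sqrt d$ and $\tr\,\Sigma/\lambda_{\min}(\Sigma)\le\nu^2d$, we have $\Gamma(k,\Sigma)\le2\min\{d/k^2,\nu\sqrt{d/k}\}$. For large $n$, the risk~\eqref{eq:refrisk} is therefore at most
\[
v:=n^{10}\rho^2/\Gamma(k,\Sigma).
\]
This proves part (b).

\subsection{Ruling out efficient algorithms}

We first generate the samples from $\tilde c$, where $c=c^J$. Similar conversions of bits into Gaussians are used in~\cite{MaWu}. If $Y\sim\Nor(c_i,n^2)$, then the law of $|Y|$ does not depend on $c_i$, and
\[
\E\big[c_i\,\mathrm{sign}(Y)\,\big|\,|Y|=y\big]=\tanh(y/n^2).
\]
For each $i$, draw $y$ from the law of $|Y|$. Then draw a sign $\varepsilon$ with mean $\min\{1,\tanh(y/n^2)/(1-2\tau)\}$, and output $y\varepsilon\tilde c_i$. Since $\E[c_i\tilde c_i\mid c]=1-2\tau$, the output has the correct conditional law whenever $y\le(1-2\tau)n^2$. This fails with probability $e^{-\Omega(n^2)}$. We thus obtain a draw from $\Nor(c,n^2I)$, up to negligible total variation distance.

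Because $S^2/(kN)\ge n^2$, adding independent noise and dividing by $S$ gives a draw from $\Nor(c/S,I/(kN))$. This is the law of $\bar z_1$ for $kN$ samples. The conditional law of the samples given $\bar z_1$ is a known Gaussian law that does not depend on $c$, so we can generate all $kN$ samples. These steps can be carried out to polynomially many bits in polynomial time, with negligible error. By (P4), every polynomial-time test based on $\X$ and the samples guesses $J$ incorrectly with probability at least $1/2-o(1)$.

By~\eqref{eq:params}, $\Delta/\rho^2\le16n^5d^{-1/4}=o(\eta^2)$. Also $1/m=o(\eta)$. Lemma~\ref{lem:embed} and (P3) then show that the first coordinate of $\Pi_\X(\theta)$ is at least $3\eta\rho/4$ if $J=1$. If $J=0$, it is at most $\eta\rho/4$ with probability $1-o(1)$. Apply the preceding paragraph to the test that compares the first coordinate of the algorithm's output with $\eta\rho/2$. The algorithm has error at least $\eta\rho/4$ with probability at least $1/2-o(1)$. Its mean squared error is therefore at least
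\[
\eta^2\rho^2/40\ \ge\ n^{-23}\,\Gamma(k,\Sigma)\,v\ \ge\ d^{-\epsilon}\,\Gamma(k,\Sigma)\,v .
\]
This proves part (c). We are left with Lemma~\ref{lem:hard} and the claims about the representation of $\X$.

\subsection{Proof of Lemma~\ref{lem:hard} under H1}\label{sec:owf}

Split $t\in\R^m$ into $T=m/n^2$ blocks $t_1,\dots,t_T$, each an $n\times n$ array. For a block of signs $c$, let $\key(c)\in\{\pm1\}^n$ list the products of its rows, and put $F(c)=\mathsf G(\key(c))$. In the chain $c,F(c),F^2(c),\dots$, one exact block determines all later blocks, while noisy blocks hide their keys. This device is related to leakage-resilient stream ciphers~\cite{DP}.

For $1\le j\le T$ and $c\in\{\pm1\}^{n\times n}$, define
\[
q_{j,c}(t)=\sum_{l=j}^T\Big(\frac14-\|t_l-F^{\,l-j}(c)\|^2\Big)-\frac1{8n^2}\sum_{l<j}\|t_l\|^2 ,
\]
where blocks are treated as vectors in $\R^{n^2}$. Let $\mathcal Q$ consist of these $T2^{n^2}\le e^{n^2}$ functions. Then (P1) holds.

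\paragraph{Computing $H$:}
Suppose that $H(t)>0$, and let $(j,c)$ be a maximizer. Then $q_{j,c}(t)\ge q_{j+1,F(c)}(t)$, where for $j=T$ the right side means $-\|t\|^2/(8n^2)$. The two expressions differ only in block $j$. Using $\|t_j\|^2\le2\|t_j-c\|^2+2n^2$, we obtain
\[
\|t_j-c\|^2\le\frac14+\frac{\|t_j\|^2}{8n^2}\le\frac12+\frac14\|t_j-c\|^2 .
\]
Thus $\|t_j-c\|<1$, which forces $c=\mathrm{sign}(t_j)$. So $H(t)$ can be computed exactly, for every rational $t$, by examining only $T$ members of $\mathcal Q$.

\paragraph{Property (P2):}
Suppose that $q_{j,c}(t)>0$, and let $y=(0,\dots,0,c,F(c),\dots)$ be the center of this quadratic. Then $\|t-y\|^2\le8n^2\cdot T/4=2m$. Hence $H$ vanishes on $\{\|t\|>3\sqrt m\}$. Let
\[
\Phi(t)=\begin{cases}\|t\|^2/m,&\|t\|\le4\sqrt m,\\ 8\|t\|/\sqrt m-16,&\|t\|>4\sqrt m,\end{cases}\qquad\quad\Phi_s=\Phi+sH\quad(0\le s\le1).
\]
On $\{\|t\|<4\sqrt m\}$, the function $\Phi_s$ is a maximum of convex quadratics. On $\{\|t\|>3\sqrt m\}$, it equals the convex function $\Phi$. It is therefore locally convex on $\R^m$, and hence convex. Define
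\[
\K=\big\{(s,x,u,0):\ 0\le s\le1,\ \ u\ge-32,\ \ \ip xt+u\le\Phi_s(t)\ \text{ for all }t\big\}.
\]
These constraints are linear in $(s,x,u)$. Letting $\|t\|\to\infty$ gives $\|x\|\le8/\sqrt m$, and $t=0$ gives $u\le1$. A supporting affine function of $\Phi_s$ at $t$ has intercept at least $-32$ if $\|t\|\le4\sqrt m$, and intercept $-16$ otherwise. So every supporting affine function is feasible, and (P2) holds with $\widetilde H=H$.

\paragraph{Computing projections:}
We use~\cite[Theorem 4.3.13]{GLS}. It gives a polynomial-time algorithm that minimizes a polynomial-time computable convex function to accuracy $2^{-p}$ over a convex body, given an inner ball, an outer ball and a weak membership test.

When $\|x\|\le8/\sqrt m$, the function $\Phi_s(t)-\ip xt$ attains its minimum on the ball $\|t\|\le4\sqrt m$, and this minimum is at least $-32$. Computing it to high accuracy gives a weak membership test for $\K$. In the coordinates $(s,x,u)$, the set $\K$ contains the ball of radius $1/\sqrt m$ around $(1/2,0,-16)$. A projection onto $\X$ minimizes a quadratic over $\K$ whose strong convexity constant is at least $d^{-O(1)}$. A second application of the cited theorem computes it.

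\paragraph{Property (P3):}
Let $c^0$ be uniform, and let $c^1=(c,F(c),\dots,F^{T-1}(c))$ for a uniform block $c$. Then $H(c^1)\ge1/(4n^2)\ge\eta$. With probability at least $1-T2^{-n^2}$, no $l$ satisfies $c^0_{l+1}=F(c^0_l)$. On this event, no chain agrees with $c^0$ on two consecutive blocks. An agreeing block contributes $1/4$ to $q_{j,c}(c^0)$, and a disagreeing block contributes at most $-15/4$. Hence $H(c^0)\le1/(4m)$.

\paragraph{Property (P4):}
Take $\tau=1/4$. Let $\mathcal H_j$ be the law of the noisy version of $(c_1,\dots,c_j,F(c_j),F^2(c_j),\dots)$, where $c_1,\dots,c_j$ are independent uniform blocks. Then $\tilde c^{\,1}\sim\mathcal H_1$ and $\tilde c^{\,0}\sim\mathcal H_T$.

Write the $j$th noisy block as the entrywise product $\tilde c_j=c_j\odot e$. It is independent of the noise $e$, and $\key(c_j)=\key(\tilde c_j)\odot\key(e)$. The entries of $\key(e)$ are independent signs with mean $2^{-n}$. Up to total variation distance $n2^{-n}$, the vector $\key(c_j)$ is therefore uniform and independent of the first $j$ noisy blocks. Replacing the value of $\mathsf G$ at this key by a uniform block gives $\mathcal H_{j+1}$. By choosing $j$ at random, a test with advantage $\gamma$ for $\mathcal H_1$ against $\mathcal H_T$ yields a test with advantage at least $\gamma/T-n2^{-n}$ against $\mathsf G$. So $\gamma$ is negligible. \qed

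\medskip
To obtain the statement about methods that use only projections, let $\mathsf G$ be a uniformly random function. A test that makes $Q$ queries to $\mathsf G$ distinguishes its value at a hidden uniform input from a uniform string with advantage at most $Q2^{-n}$. The projection routine and the reductions above make polynomially many queries to $\mathsf G$, so the proof applies without any hypothesis.

\subsection{Proof of Lemma~\ref{lem:hard} under H2}

Split the rows of $A$ into $m/(2n)$ blocks of size $2n$. All blocks have rank $n$ except with probability at most $m2^{-n}$. On the exceptional event, replace $A$ by a stack of identity matrices. In multiplicative notation, the codeword of $\omega\in\{\pm1\}^n$ is
\[
c(\omega)_i=\prod_{j:A_{ij}=1}\omega_j .
\]
Let $\mathcal Q$ consist of the $2^n$ functions $\eta m-\|t-c(\omega)\|^2$. Let $c^1$ be a uniform codeword and $c^0$ a uniform sign vector. Then (P1) holds, (P4) follows from H2, and $H(c^1)=\eta$. The event $H(c^0)>0$ requires $\ip{c^0}{c(\omega)}\ge m/2$ for some $\omega$. By Hoeffding's inequality, it has probability at most $2^ne^{-m/8}$. This gives (P3). For (P2), we use a relaxation of the kind that appears in linear programming decoding~\cite{FWK}.

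\paragraph{A relaxation of the code:}
For each block $I$ and each $j\le n$, Gaussian elimination gives a set $I_j\subseteq I$ with $\omega_j=\prod_{i\in I_j}c(\omega)_i$ for all $\omega$. Consider the parity checks
\[
y_i\prod_{j:A_{ij}=1}\omega_j=1\quad\text{for all }i,\qquad\qquad \omega_j\prod_{i\in I_j}y_i=1\quad\text{for all }I,j .
\]
Let $\mathcal P$ be the set of $(y,\omega)\in[-1,1]^{m+n}$ such that the variables of each check lie in the convex hull of its solutions. For a check on $h$ variables, this hull has a linear description with $O(h^2)$ inequalities, $O(h^2)$ auxiliary variables in $[0,1]$, and integer coefficients of size $O(h)$~\cite{Yannakakis}. So $\mathcal P$ is the projection of an explicit polytope $\mathcal P_1$ with $O(mn^2)$ variables, all in $[-1,1]$.

If $p$ lies in the hull of a check and $p^0$ is a solution of that check, then for each index $j$,
\begin{equation}\label{eq:parity}
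|p_j-p^0_j|\le\sum_{i\ne j}|p_i-p_i^0| .
\end{equation}
Indeed, both sides are affine in $p$ on the cube, and two solutions cannot differ in exactly one place.

\paragraph{The relaxation is exact where it matters:}
Put $\Psi(t)=\frac2m\max_{(y,\omega)\in\mathcal P}\ip yt-1+\eta$. We claim that
\begin{equation}\label{eq:exact}
H(t)=\big(\Psi(t)-\|t\|^2/m\big)_+ .
\end{equation}
The inequality $\le$ holds because codewords are feasible. Suppose that the right side is positive, and let $(y,\omega)$ be a maximizer. Then
\[
\|t-y\|^2+\sum_i(1-y_i^2)<\eta m .
\]
Some block $I$ therefore satisfies $\sum_{i\in I}(1-|y_i|)<2n\eta$. Using this block, define
\[
\omega^0_j=\prod_{i\in I_j}\mathrm{sign}(y_i),\qquad c=c(\omega^0),\qquad \gamma=\|\omega-\omega^0\|_\infty,\qquad\gamma_i=|y_i-c_i| .
\]
We apply~\eqref{eq:parity} three times. The checks of the second kind for $I$ give $\gamma\le2n\eta$. The checks of the first kind give $\gamma_i\le n\gamma$ for all $i$. The checks of the second kind give $\sum_{i\in I'}\gamma_i\ge\gamma$ for every block $I'$. From the first two bounds,
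\[
\|t-c\|_1\le\sqrt m\,\|t-y\|+mn\gamma\le m(\sqrt\eta+2n^2\eta)\le m/(2n^2).
\]
Since $c_i-y_i=c_i\gamma_i$, it follows that
\[
\ip{c-y}{t}=\sum_i\gamma_i+\sum_i\gamma_ic_i(t_i-c_i)\ \ge\ \frac{m\gamma}{2n}-n\gamma\|t-c\|_1\ \ge\ 0 .
\]
So the codeword $c$ is also a maximizer, which proves~\eqref{eq:exact}.

\paragraph{The polytope:}
Let $\mathcal G$ be the polygon with vertices $(j/m,j^2/m^2)$ for integers $|j|\le m^2$. Define
\[
\mathcal P_0=\Big\{(g,p):\ (g_i,p_i)\in\mathcal G\text{ for }i\le m,\ \ \sum_ip_i\le16m\Big\},\qquad
\Phi(t)=\frac1m\max_{\mathcal P_0}\Big\{2\ip gt-\sum_ip_i\Big\},
\]
and put $\widetilde H=(\Psi-\Phi)_+$. Since $p_i\ge g_i^2$, we have $\Phi(t)\le\|t\|^2/m$, and so $H\le\widetilde H$ by~\eqref{eq:exact}.

If $\|t\|\le4\sqrt m$, round $t$ toward zero to the grid $m^{-1}\mathbb Z^m$. The result $g$ is feasible with $p_i=g_i^2$, and hence $\Phi(t)\ge\|t\|^2/m-m^{-2}$. If $\|t\|>4\sqrt m$, convexity and $\Phi(0)=0$ give $\Phi(t)\ge15\|t\|/(4\sqrt m)\ge\Psi(t)$, so $\widetilde H(t)=0$. In both cases $|\widetilde H(t)-H(t)|\le1/m$.

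Let $\K$ be defined by the constraints
\begin{gather*}
0\le s'\le s\le1,\qquad (g,p)\in(1-s')\mathcal P_0,\qquad (y,\omega,\dots)\in s'\mathcal P_1,\\
x=\frac2m(g+y),\qquad u=-\frac1m\sum_ip_i-s'(1-\eta).
\end{gather*}
The vector $w$ lists all variables other than $(s,x,u)$ and is padded with zeros. The constraints are linear, because scaling a polytope amounts to scaling the right sides of its inequalities. The norm bounds in (P2) hold for large $n$. For fixed $s$, the maximum of $\ip xt+u$ is
\[
\max_{0\le s'\le s}\big\{(1-s')\Phi(t)+s'\Psi(t)\big\}=\Phi(t)+s\widetilde H(t).
\]
This proves (P2). Both $\K$ and its rescaling $\X$ have polynomially many inequalities with $O(\log d)$-bit coefficients. Lemma~\ref{lem:hard} and Theorem~\ref{thm:lower} follow. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

An accurate estimator forces the solution map to be close to the estimator's mean. That mean obeys information inequalities of first and second order, in the spirit of Chapman and Robbins~\cite{CR} and Bhattacharyya~\cite{Bhatt}. We sum these inequalities along a random walk. Notation in this section is independent of Section~\ref{sec:prooflower}.

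Put $\ell^2=\|\Sigma\|/(\mu^2N)$ and $M=\M_N(\PP_0;100d)+e^{-d}\ell^2$, which we may assume to be finite. Choose an estimator $\hat x$ with risk at most $M$ on the neighborhood in~\eqref{eq:M}. Define
\[
D(u)=\arg\min_x\big\{f(x)+\mathrm R(x)-\ip{\Sigma^{1/2}u}{x}/\sqrt N\big\}-x^\star .
\]
Then $D(0)=0$. By A1, the map $D$ is $\ell$-Lipschitz and satisfies
\begin{equation}\label{eq:mono}
\ip{D(u)-D(u')}{\Sigma^{1/2}(u-u')}\ge0 .
\end{equation}

Consider a walk $U=h_1+\dots+h_K$ with iid steps $h_i=\gamma\psi_i$, where $\gamma=(kK)^{-1/2}$. For bounded noise, take $K=kN$ and $\psi_i=\psi(z_i)$. Then $\delta^2(kN)/(kN)=\E\|D(U)\|^2$. For Gaussian noise, take $\psi_i$ uniform on $\{\pm1\}^d$, put $B=\sqrt d$, and let $K$ be large. The central limit theorem and Fatou's lemma give $\delta^2(kN)/(kN)\le\liminf_K\E\|D(U)\|^2$. In both cases the steps are centered, have covariance $\gamma^2I$, and have norm at most $\gamma B\le1/(20\sqrt d)$. It suffices to show that $\E\|D(U)\|^2\le100\,\Gamma(k,\Sigma)M$.

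\subsection{The mean of an accurate estimator}

Let $\mathcal B$ be the ball of radius $10\sqrt d$ around the origin. For $u\in\mathcal B$, let $\mathbb Q_u$ have the following density with respect to $\PP_0$:
\[
p_u=1+\frac{\ip u\psi}{\sqrt N}\quad\text{(bounded noise)},\qquad p_u=\exp\Big(\frac{\ip u\psi}{\sqrt N}-\frac{\|u\|^2}{2N}\Big)\quad\text{(Gaussian noise)}.
\]
In the first case $p_u\ge1/2$. In both cases,
\[
\KL(\mathbb Q_u\|\PP_0)\le\|u\|^2/N,\qquad \E_{\mathbb Q_u}\psi=u/\sqrt N,\qquad \E_{\PP_0}|p_u-1|\le\|u\|/\sqrt N .
\]
The difference $\nabla f_{\mathbb Q_u}(x)-\nabla f(x)$ equals $\E_{\PP_0}[(p_u-1)(\nabla f(x,z)-\nabla f(x))]$. Its value at $x^\star$ is $-\Sigma^{1/2}u/\sqrt N$. By A2, it is Lipschitz with constant $10L\sqrt{d/N}\le\mu/(22\sqrt d)$. Thus $f_{\mathbb Q_u}$ is strongly convex. Comparing optimality conditions gives
\begin{equation}\label{eq:tilt}
\|x^\star_{\mathbb Q_u}-x^\star-D(u)\|\le\frac{\|x^\star_{\mathbb Q_u}-x^\star\|}{22\sqrt d}.
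\end{equation}

Let $g(u)=\E_u\hat x-x^\star$, where $\E_u$ refers to $\mathbb Q_u^N$. Fix $u$, and write $\Lambda_h=d\mathbb Q_{u+h}^N/d\mathbb Q_u^N$. For bounded noise,
\[
\E_u[\Lambda_h\Lambda_{h'}]=(1+h^\top Jh'/N)^N,\qquad J=\E_{\PP_0}[\psi\psi^\top/p_u]\preceq2I .
\]
For Gaussian noise, the same expectation is $\exp(h^\top Jh')$ with $J=I$. In both cases, the kernel $\kappa(h,h')=\mathrm{Cov}_u(\Lambda_h,\Lambda_{h'})$ satisfies
\begin{equation}\label{eq:kernel}
|\kappa(h,h')-h^\top Jh'|\le(h^\top Jh')^2\qquad\text{whenever }|h^\top Jh'|\le1 .
\end{equation}
For each coordinate $j$, we have $g_j(u+h)-g_j(u)=\mathrm{Cov}_u(\hat x_j,\Lambda_h)$. Moreover $\sum_j\mathrm{Var}_u(\hat x_j)\le M$. For $\|h\|^2\le1/2$, the Cauchy--Schwarz inequality therefore gives
\[
\|g(u+h)-g(u)\|^2\le M\kappa(h,h)\le4M\|h\|^2 .
\]
So $g$ is $2\sqrt M$-Lipschitz on $\mathcal B$. The bias of $\hat x$ has norm at most $\sqrt M$, whence $\|x^\star_{\mathbb Q_u}-x^\star\|\le22\sqrt{dM}$. Together with~\eqref{eq:tilt}, this yields
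\begin{equation}\label{eq:close}
\|g(0)\|\le\sqrt M,\qquad\|D(u)-g(u)\|\le2\sqrt M\quad\text{for all }u\in\mathcal B .
\end{equation}

\begin{lemma}\label{lem:step}
If $\|u\|\le9\sqrt d$ and $h$ is a step of the walk, then
\[
\|\E\,g(u+h)-g(u)\|\le2\gamma^2\sqrt{dM},\qquad \E\|g(u+h)-g(u)\|^2\le3\gamma^2M .
\]
\end{lemma}

\begin{proof}
Let $h'$ be an independent copy of $h$, and let $\varphi$ be a function with $\E\varphi(h)^2\le1$. By the Cauchy--Schwarz inequality,
\[
\big(\E\,\varphi(h)\{g_j(u+h)-g_j(u)\}\big)^2\le\mathrm{Var}_u(\hat x_j)\ \E[\varphi(h)\varphi(h')\kappa(h,h')] .
\]
For $\varphi=1$, the bound~\eqref{eq:kernel} shows that the last factor is at most $\gamma^4\tr(J^2)\le4d\gamma^4$. Summing over $j$ gives the first claim. For general $\varphi$, the last factor is at most
\[
2\|\E\,\varphi(h)h\|^2+\E[\varphi(h)^2(h^\top Jh')^2]\le2\gamma^2+4\gamma^4B^2\le3\gamma^2 .
\]
Taking the supremum over $\varphi$ for each $j$ and then summing gives the second claim.
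\end{proof}

\subsection{The bound of order $1+d/k^2$}

Let $V$ be the final position of the walk stopped when its norm first exceeds $9\sqrt d$. Then $V\in\mathcal B$. Put $s=9\sqrt d/4$. For a unit vector $e$, the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives $\E\exp(s\ip eU)\le\exp(s^2)$. Take a $1/2$-net of the sphere of size at most $5^d$. By Doob's maximal inequality, the walk leaves the ball of radius $9\sqrt d$ with probability at most $5^de^{-81d/16}\le e^{-3d}$. Orthogonality of martingale increments then gives
\begin{equation}\label{eq:stop}
\ell^2\,\E\|U-V\|^2\le\ell^2de^{-3d}\le M .
\end{equation}
Decompose $g(V)-g(0)$ into a martingale and a drift. By Lemma~\ref{lem:step} and $K\gamma^2=1/k$, the martingale has second moment at most $3M$, and the drift has norm at most $2\sqrt{dM}/k$. Combining this with~\eqref{eq:close} and~\eqref{eq:stop}, we obtain
\begin{equation}\label{eq:first}
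\E\|D(U)\|^2\le\big(6+2\sqrt d/k\big)^2M\le100\,(1+d/k^2)\,M .
\end{equation}

\subsection{The covariance-dependent bound}

Extend $g$ to $\R^d$ by composing it with the projection onto $\mathcal B$. The extension is still $2\sqrt M$-Lipschitz. The Efron--Stein inequality and Lemma~\ref{lem:step} give
\[
\E\|g(U)-\E g(U)\|^2\le\sum_i\E\|g(U)-g(U-h_i)\|^2\le K\gamma^2\big(3M+4Mde^{-3d}\big)\le4M .
\]
The distance from $U$ to $\mathcal B$ is at most $\|U-V\|$, so~\eqref{eq:close} and~\eqref{eq:stop} imply $\E\|D(U)-g(U)\|^2\le9M$. With $b=\E D(U)$, we conclude that $\E\|D(U)-b\|^2\le25M$.

Let $\alpha=\{\tr\,\Sigma/(k\lambda_{\min}(\Sigma))\}^{1/4}$. If $\alpha^2>d$, then~\eqref{eq:first} already proves the theorem. So assume that $\alpha^2\le d$, and also that $b\neq0$. Define $u$ by $\Sigma^{1/2}u=\alpha\sqrt{\lambda_{\min}(\Sigma)}\,b/\|b\|$. Then $\|u\|\le\alpha$, and~\eqref{eq:close} gives $\|D(u)\|\le(3+2\alpha)\sqrt M$. Apply~\eqref{eq:mono} to the pair $(U,u)$ and take expectations:
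\[
\ip{b-D(u)}{\Sigma^{1/2}u}\le\E\ip{D(U)-b}{\Sigma^{1/2}U}\le5\sqrt{M\,\tr\,\Sigma/k}.
\]
It follows that $\|b\|\le\|D(u)\|+5\alpha\sqrt M\le(3+7\alpha)\sqrt M$. Therefore
\[
\E\|D(U)\|^2\le25M+(3+7\alpha)^2M\le100\,(1+\alpha^2)\,M .
\]
This bound and~\eqref{eq:first} prove Theorem~\ref{thm:upper}. \qed

\section{Discussion}

If one-way functions exist, general convex constraints create a polynomial gap between the local minimax risk and the error of efficient algorithms. The gap occurs with a perfectly conditioned quadratic objective, Gaussian noise and a tractable projection. Its source is the bias of the projected sample mean, which can be removed statistically but not efficiently. In the Gaussian model, and for the covariances of Theorem~\ref{thm:lower}, the perturbed-problem benchmark has the best worst-case ratio available in polynomial time, up to a factor $d^\epsilon$.

Our constraint sets are built for the purpose. The theorem leaves room for efficient instance-optimal methods on structured families of sets, and it shows that such methods must use more than convexity and access to projections. Identifying these families is a natural next step. We also do not know whether H1 alone suffices for explicit polytopes. Finally, our results concern the distance to the solution, and they make no claim about excess objective value.

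\begin{thebibliography}{99}\small
\bibitem{Bhatt} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.
\bibitem{BFKL} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.
\bibitem{CR} D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem{Chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024.
\bibitem{DGR} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29, 1999.
\bibitem{DR} J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49, 2021.
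\bibitem{DW} J. Dupa\v{c}ov\'a and R. Wets. Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems. \emph{Ann. Statist.}, 16, 1988.
\bibitem{DP} S. Dziembowski and K. Pietrzak. Leakage-resilient cryptography. In \emph{FOCS}, 2008.
\bibitem{FWK} J. Feldman, M. Wainwright and D. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In \emph{FOCS}, 1989.
\bibitem{JP} L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
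\bibitem{Khamaru} K. Khamaru. Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis. arXiv preprint, 2024.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{MaWu} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem{Neykov} M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
\bibitem{Servedio} R. Servedio. Computational sample complexity and attribute-efficient learning. \emph{J. Comput. System Sci.}, 60, 2000.
\bibitem{Shapiro} A. Shapiro. Asymptotic properties of statistical estimators in stochastic programming. \emph{Ann. Statist.}, 17, 1989.
\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
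\bibitem{YY} H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
\bibitem{Yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\bibitem{ZCDL} Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
\end{thebibliography}

\appendix
\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:est}}\label{sec:est}

Where $\hat q(Y)\ge0$, we have $\sum_i\alpha_i(Y_i-y_i)^2\le2\sigma^2m$, and hence $\|\nabla\hat q(Y)\|\le3\sigma\sqrt m$. This proves the Lipschitz bound.

For $Y=t+\sigma\xi$,
\[
\hat q(Y)-q(t)=-2\sigma\sum_i\alpha_i(t_i-y_i)\xi_i-\sigma^2\sum_i\alpha_i(\xi_i^2-1).
\]
The first sum is Gaussian with variance at most $b-q(t)\le m-q(t)$. Let $Z_1$ be the largest absolute value of its standardized version over $q\in\mathcal Q$, with the value zero when the variance vanishes. Let $Z_2$ be the largest absolute value of the second sum. Then
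\[
|\hat q(Y)-q(t)|\le2\sigma Z_1\sqrt{m-q(t)}+\sigma^2Z_2 .
\]
If $q(t)\ge0$, the right side is at most $2\sigma Z_1\sqrt m+\sigma^2Z_2$. If $q(t)<0$, we use $q(t)+2\sigma Z_1\sqrt{|q(t)|}\le\sigma^2Z_1^2$ to bound $\hat q(Y)$ from above. In both cases,
\[
|\hat q(Y)_+-q(t)_+|\le2\sigma Z_1\sqrt m+\sigma^2(Z_1^2+Z_2).
\]
The same bound therefore holds for $m|\widehat H(Y)-H(t)|$. By~\cite[Lemma 1]{LM}, the second sum exceeds $2\sqrt{mx}+2x$ in absolute value with probability at most $2e^{-x}$. Union bounds over $\mathcal Q$ give $\E Z_1^4\le Cn^4$ and $\E Z_2^2\le C(mn^2+n^4)$. The claim follows, since $\sigma\ge1$ and $n^2\le m$. \qed

\subsection{Proof of Proposition~\ref{prop:unlimited}}

Parametrize the means by $u=\sqrt N\Sigma^{-1/2}\theta$. The solution is $\ell$-Lipschitz in $u$, with $\ell^2=\|\Sigma\|/N$. For each $j\in\mathbb Z^d$, choose an $N$-sample estimator that is minimax to within $e^{-d}\ell^2/10$ over the Gaussian distributions with $\|u-j\|\le5\sqrt d$. After a projection, which does not increase its error on this family, it takes values within $5\ell\sqrt d$ of the solution at $j$.

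The first $N$ samples provide $u+\xi$ with $\xi\sim\Nor(0,I)$. Round this vector to the nearest $j\in\mathbb Z^d$, and apply the $j$th estimator to the other $N$ samples.

If $\|\xi\|\le4\sqrt d$, the ball of radius $5\sqrt d$ around $j$ contains $u$ and lies within distance $10\sqrt d$ of $u$. The conditional risk is then at most $\M_N(\PP_\theta;100d)+e^{-d}\ell^2/10$. Otherwise the error is at most $\ell(5.5\sqrt d+\|\xi\|)\le2.4\,\ell\|\xi\|$. This event contributes at most
\[
5.76\,\ell^2e^{-4d}\,\E\big[\|\xi\|^2e^{\|\xi\|^2/4}\big]=11.52\,d\,2^{d/2}e^{-4d}\ell^2\le0.9\,e^{-d}\ell^2 .
\]
Adding the two contributions proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}

Suppose that one-way functions do not exist. We use the following theorem of Impagliazzo and Luby~\cite{IL}. For every polynomial-time sampler of pairs $(\theta,W)$ and every polynomial $p$, there is a polynomial-time algorithm that produces $\theta'$ from $W$ such that, for infinitely many $n$, the laws of $(\theta',W)$ and $(\theta,W)$ are within total variation distance $1/p(n)$.

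Let $W$ consist of the description of $\X$ and the sample mean rounded to the grid $2^{-n}\mathbb Z^d$. By part (a), $\|\theta-\theta^\circ\|\le\sqrt2$. We may therefore restrict all estimators to the ball of radius $2$ around $\Pi_\X(\theta^\circ)$, so that the loss is bounded. Adding uniform noise on a grid cell to the rounded mean reproduces the law of $\bar z$ up to negligible total variation distance, uniformly in $\theta$. By sufficiency of $\bar z$ and parts (a) and (b), the Bayes risk of estimating $\Pi_\X(\theta)$ from $W$ is at most $v+n^{-\omega(1)}$.

If $\theta'$ were an exact draw from the posterior, then $\Pi_\X(\theta')$ would have twice this Bayes risk. Since $v\ge d^{-O(1)}$, a large enough polynomial $p$ gives a polynomial-time algorithm with mean squared error at most $3v$ for infinitely many $n$. This contradicts the lower bound $d^{1/4}v$ from part (c). \qed

\end{document}
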